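# Almost sure rates for arbitrary estimators of superquantiles/CVaR under α-dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the Conditional value-at-risk of a stationary ergodic sequence can be estimated almost surely when any estimator is allowed. The dependence coefficients are $O(k^{-a})$, the left tail is $O(t^{-r})$, and $\kappa=a(1-1/r)/(1+a)$ is assumed to lie in $]0,1/2[$. We find all $b$ for which the rate $n^{-\kappa}(\log n)^b$ can be reached on the whole class. The condition is $b>\kappa/a$ for the one-point α-dependence coefficient, $b>\kappa(1-a)_+/a$ for the coefficient of any finite order $m\ge2$, and $b>0$ for Rosenblatt's coefficient. The empirical estimator needs $b>1-\kappa$ in all three cases. For classes of bounded sequences, we also show that the summability condition under which Dedecker and Merlevède obtained the rate $o(n^{1/p-1})$, $1<p<2$, is necessary whatever the estimator. The lower bounds use hidden regimes that leave the $m$-dimensional marginals unchanged.

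**Mathematics subject classifications (2020):** 62M10, 62G20, 60F15, 60G10

**Keywords:** Conditional value-at-risk, Superquantiles, α-dependent sequences, Almost sure rates, Lower bounds

## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a real-valued, strictly stationary and ergodic sequence with marginal distribution function $F$, and assume that $X_-=\max(0,-X_0)$ is integrable. Fix $u\in]0,1[$, and set
$$\theta(G)=\frac1u\int_0^uG^{-1}(s)\,ds$$
for a distribution function $G$. Up to its sign, $\theta=\theta(F)$ is the Conditional value-at-risk (CVaR). Its empirical estimator is $\hat\theta_n=\theta(F_n)$, where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$.

Let $\mathcal F_i=\sigma(X_l,l\le i)$. As in [4], the α-dependence coefficient of order $m$ is
$$\alpha_{m,X}(k)=\sup_\Pi\big\|\mathbb E(\Pi|\mathcal F_0)-\mathbb E(\Pi)\big\|_1,\qquad \Pi=\prod_{l=1}^d\big(\mathbf 1_{X_{i_l}\le t_l}-F(t_l)\big),\tag{1}$$
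where the supremum is over $d\le m$, $i_1,\dots,i_d\ge k$ and $t_1,\dots,t_d\in\mathbb R$. We write $\alpha_\infty(k)$ and $\beta(k)$ for the strong mixing coefficient [12] and the β-mixing coefficient between $\mathcal F_0$ and $\sigma(X_i,i\ge k)$. Up to absolute constants, $\alpha_{m,X}\le\alpha_\infty\le\beta$.

Let $p\in]1,2[$, and let $Q$ be the upper tail quantile function of $X_-$. Dedecker and Merlevède [5, Theorem 7] proved that $n^{1-1/p}(\hat\theta_n-\theta)\to0$ almost surely as soon as
$$\sum_{k\ge0}(k+1)^{p-2}\int_0^{\alpha_{1,X}(k)}\big(1+Q^p(s)\big)\,ds<\infty .\tag{2}$$
Their Theorems 10 and 11, the first of which builds on Rio [10], show that (2) is sharp for $\hat\theta_n$. These examples do not tell whether another estimator can do better, nor whether it helps to control a coefficient stronger than $\alpha_{1,X}$. We address both questions.

Fix $a>0$ and $r\in]1,\infty]$, with the convention $1/\infty=0$, and assume that
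$$\kappa:=\frac a{1+a}\Big(1-\frac1r\Big)<\frac12 .\tag{3}$$
The tail condition is
$$\mathbb P(X_->t)=O(t^{-r})\ \text{ if } r<\infty,\qquad X_-\text{ is bounded if } r=\infty .\tag{4}$$
Let $\mathcal C_m$ be the class of stationary ergodic sequences satisfying (4) and $\alpha_{m,X}(k)=O(k^{-a})$. Define $\mathcal C_\infty$ in the same way with $\alpha_\infty$. Then $\mathcal C_1\supset\mathcal C_2\supset\dots\supset\mathcal C_\infty$, and on these classes (2) holds for every $p<1/(1-\kappa)$.

An *estimator* is any sequence of measurable functions $T_n=T_n(X_1,\dots,X_n)$. It may depend on $a$, $r$ and $u$. It *has rate $\epsilon_n$ on a class* if $T_n-\theta=O(\epsilon_n)$ almost surely for each sequence in that class. Put
$$b_0=1-\kappa,\qquad b_1=\frac\kappa a=b_0-\frac1r,\qquad b_2=\frac{\kappa(1-a)_+}{a}.$$

**Theorem 1** *Assume (3), and let $b\in\mathbb R$ and $1\le m\le\infty$. There exists an estimator with rate $n^{-\kappa}(\log n)^b$ on $\mathcal C_m$ if and only if*
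$$b>\begin{cases}b_1&\text{when } m=1,\\ b_2&\text{when } 2\le m<\infty,\\ 0&\text{when } m=\infty .\end{cases}$$
*For every $m$, the empirical estimator has this rate on $\mathcal C_m$ if and only if $b>b_0$.*

For instance, if $a=1/2$ and $r=2$, the three thresholds are $1/3$, $1/6$ and $0$, against $5/6$ for the empirical estimator. In general, going from order one to order two lowers the threshold, and no further finite order lowers it again. When $a<1$, strong mixing does lower it again.

Better estimators than the empirical one are known in other settings. For independent data, see Devroye et al. [6] for the mean and Bartl and Eckstein [2] for the CVaR. Mulumudi et al. [9] give bounds for CVaR minimisation under β-mixing with stretched exponential decay. Lovas and Tukora [8] prove deviation bounds for median-of-means estimators, including CVaR estimators, under strong mixing. The exponent $b_0$ appears in [4, Theorem 1.7] for partial sums of intermittent maps. We know of no earlier lower bound, valid for all estimators, that separates the coefficients (1) from each other or from $\alpha_\infty$.

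Truncation and medians of block estimators, which give our upper bounds, are standard devices. The main contribution is the lower bounds. In our examples, rare large losses arrive in long clusters during a hidden regime, and the clusters are so infrequent that the sample may contain none. The $m$-dimensional marginals are the same inside and outside the regime. Hence $\alpha_{m,X}$ reflects the length of the clusters, but not the much longer duration of the regime.

Sections 2 and 3 contain sharper statements, which together imply Theorem 1. Section 4 presents the examples, and Section 5 contains the proofs. The inequalities needed for the upper bounds are established in the Appendix.

## 2 Rates under one-point dependence

Condition (3) is in force from now on, except in Theorem 4, which does not involve $a$ or $r$. Throughout, $\psi\ge1$ is a nondecreasing sequence such that $\psi(2n)/\psi(n)\to1$. For $b>0$, let
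$$I_b(\psi)=\sum_{n\ge1}\frac1{n\,\psi(n)^{1/b}} .$$
The best rates on $\mathcal C_1$ are described by an exact test.

**Theorem 2** *If $I_{b_1}(\psi)<\infty$, a truncated empirical estimator has rate $n^{-\kappa}\psi(n)$ on $\mathcal C_1$. If $I_{b_1}(\psi)=\infty$, then for every estimator there is a sequence in $\mathcal C_1$ such that*
$$\limsup_{n\to\infty}\frac{n^\kappa|T_n-\theta|}{\psi(n)}=\infty\quad a.s.\tag{5}$$

The empirical estimator obeys a different test.

**Proposition 3** *If $I_{b_0}(\psi)<\infty$, then $\hat\theta_n$ has rate $n^{-\kappa}\psi(n)$ on $\mathcal C_1$. If $I_{b_0}(\psi)=\infty$, then (5) holds with $T_n=\hat\theta_n$ for some sequence in $\mathcal C_\infty$ with $\beta(k)=O(k^{-a})$.*

Since $b_0-b_1=1/r$, the empirical estimator is optimal on $\mathcal C_1$ exactly when $r=\infty$. For bounded variables we can also treat an arbitrary decay of the coefficients. The next result shows that, in this case, no change of estimator allows (2) to be weakened.

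**Theorem 4** *Let $p\in]1,2[$, and let $(c_k)_{k\ge1}$ be a positive nonincreasing sequence tending to $0$. The following are equivalent.*

1. $\sum_{k\ge1}k^{p-2}c_k<\infty$.
2. *Some estimator satisfies $n^{1-1/p}(T_n-\theta)\to0$ a.s. for every stationary ergodic sequence with values in $[-1,1]$ such that $\alpha_{1,X}(k)=O(c_k)$.*

## 3 Rates under higher order dependence and strong mixing

We begin with $a<1$. Here the lower bound persists even if all the coefficients of finite order are controlled at once.

**Theorem 5** *Let $a<1$. If $I_{b_2}(\psi)<\infty$, some estimator has rate $n^{-\kappa}\psi(n)(\log\log n)^\kappa$ on $\mathcal C_2$. If $I_{b_2}(\psi)=\infty$, then for every estimator there is a sequence in $\bigcap_{m<\infty}\mathcal C_m$ for which (5) holds.*

In the remaining cases the optimal factor is a power of $\log\log n$.

**Theorem 6** *Let $2\le m\le\infty$, and assume that $m=\infty$ or $a\ge1$. Put*
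$$\epsilon_n=\Big(\frac{(\log\log n)^2}n\Big)^\kappa\ \text{ if } a=1 \text{ and } m<\infty,\qquad \epsilon_n=\Big(\frac{\log\log n}n\Big)^\kappa\ \text{ otherwise.}$$
*Some estimator has rate $\epsilon_n$ on $\mathcal C_m$. Conversely, for every estimator there is a sequence in $\mathcal C_m$ such that $\limsup_n|T_n-\theta|/\epsilon_n>0$ a.s. For $m=\infty$, this sequence can be chosen with $\beta(k)=O(k^{-a})$.*

**Remark 7** The intersection in Theorem 5 is a natural class. The Markov chains associated with intermittent maps need not be strongly mixing, but all their coefficients of finite order obey the same polynomial bound [4, Proposition 1.17]. Our lower bound concerns the class, not these particular chains. The two parts of Theorem 5 are separated by a factor $(\log\log n)^\kappa$. We do not close this gap, which has no effect on Theorem 1.

## 4 Sequences with hidden regimes

The building block is a random subset $\Xi$ of $\mathbb Z$. Its parameters are integers $m,n,K\ge1$, reals $x>0$ and $\delta\in[0,1]$, and $K$ *layers* $(L_l,h_l)$. Each $L_l$ is an integer, and
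$$1\le L_l\le n,\qquad 0<h_l\le1,\qquad \gamma_l:=m(2^{m-1}-1)h_l\le1 .$$
These conditions imply $mh_l\le1$. We drop the index $l$ when $K=1$. For a finite set $A\subset\mathbb Z$, let
$$d_\Xi(A)=\big\|\mathbb P\big(\Xi\cap A=\emptyset\,\big|\,\Xi\,\cap\,]-\infty,0]\big)-\mathbb P(\Xi\cap A=\emptyset)\big\|_1 .$$

**Proposition 8** *There is a stationary random set $\Xi$, which is a factor of an iid sequence, with the following properties.*

1. $1-e^{-Kx}\le\mathbb P(0\in\Xi)\le2Kx$.
2. $\mathbb P(\Xi\cap[1,n]=\emptyset)\ge\delta\exp\big(-1-4nx\sum_l(L_lh_l)^{-1}\big)$.
3. *If $k\ge1$, $A\subset[k,\infty[$ and $|A|\le m$, then $d_\Xi(A)\le4|A|\,x\sum_l(\delta+\gamma_l)\mathbf 1_{k<L_l}$.*
4. *If $k\ge n$ and $A\subset[k,\infty[$ is finite, then $d_\Xi(A)\le2(1-1/(2n))^{k-n}$.*
5. *If $m=K=\delta=h=1$, then $\Xi$ is the union of the intervals $]t,t+L]$, where $t$ runs over a Poisson process on $\mathbb Z$ of intensity $x/L$. We then call $\Xi$ plain.*

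Now take independent sets $(\Xi_j)_{j\ge j_0}$ of this kind, with parameters indexed by $j$. Put $s_j=K_jx_j$, and assume that
$$n_j\to\infty,\qquad\limsup_js_{j+1}/s_j<1 .\tag{6}$$
We increase $j_0$ until $\sum_js_j^{1-1/r}\le u/4$, so that also $\sum_js_j\le u/4$. Let $(U_i)$ be iid, uniform on $[0,1]$ and independent of the sets. For a sequence $\omega=(\omega_j)_{j\ge j_0}$ of zeros and ones, define
$$X_i^\omega=U_i-\max_{j\ge j_0}\ \omega_j\,s_j^{-1/r}\,\mathbf 1_{i\in\Xi_j}.\tag{7}$$
Almost surely, each $i$ belongs to finitely many $\Xi_j$. Let $F_\omega$ be the distribution function of $X_0^\omega$, let $\theta_\omega=\theta(F_\omega)$, and let $\mu$ be the law of fair coin tossing on the set of $\omega$.

**Proposition 9** *Assume (6).*

1. *Each $X^\omega$ is stationary and ergodic and satisfies (4). If $r=\infty$, it takes its values in $[-1,1]$.*
2. *If $m\le m_j$ for all $j$, then*
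$$\alpha_{m,X^\omega}(k)=O\Big(\sum_jx_j\sum_l(\delta_j+\gamma_{j,l})\mathbf 1_{k<L_{j,l}}\Big).$$
*If $m\le m_j$ only for large $j$, the same holds up to an exponentially decreasing term. If all the sets are plain, then $\beta(k)=O(\sum_jx_j\mathbf 1_{k<L_j})$.*
3. *If $\sum_j\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)=\infty$, then for every estimator and $\mu$-almost every $\omega$,*
$$\limsup_{j\to\infty}\frac{|T_{n_j}(X_1^\omega,\dots,X^\omega_{n_j})-\theta_\omega|}{s_j^{1-1/r}}\ge\frac1{16}\quad a.s.$$

*Items 1 and 2 remain true if the $U_i$ are replaced by $0$.*

**Remark 10** The family (7) does not depend on the estimator, and each estimator fails on almost all of its members. Moreover $F_\omega$ has a density, is affine on $[0,1]$, and satisfies $F_\omega(0)\le u/2$. So the lower bounds do not come from any irregularity of $F^{-1}$ at $u$.

**Remark 11** Three ingredients are borrowed from lower bounds for independent data. A rare large value missed by the sample is used in [6]. A random infinite sequence of bits, which yields one fixed bad distribution, is used in [1]. Matching the moments of two mixing measures is used in [7]. Here moment matching serves to hide a regime from the dependence coefficients.

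## 5 Proofs

We write $v\ll w$ when $v\le Cw$. The constant may depend on the law of the sequence and on fixed parameters such as $a$, $r$ and $u$. Parameters indexed by $j$ only need to be defined for large $j$.

### 5.1 Proof of Proposition 8

*Construction.* Let $(\sigma_t)_{t\in\mathbb Z}$ be the following stationary chain on $\{0,1\}$. At each time, with probability $1/(2n)$, it is redrawn from the Bernoulli law with parameter $\delta$. Otherwise it keeps its value. State $1$ is the hidden regime.

Fix a time $t$ and a layer $(L,h)$. A *source* with density $y\in[0,1]$ and weight $w\ge0$ marks integers of the window $]t,t+L]$ as follows.

- If $y>0$, it emits a Poisson number of *clusters*, with mean $wx/(Ly)$. Each cluster marks each site of the window independently with probability $y$.
- If $y=0$, it marks each site of the window independently with probability $1-e^{-wx/L}$.

In both cases, $d$ given sites of the window are left unmarked with probability
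$$\exp\Big(-\frac{wx}LP_d(y)\Big),\qquad P_d(y)=\sum_{i=0}^{d-1}(1-y)^i .\tag{8}$$

Consider the Lagrange weights
$$w_i=\prod_{0\le i'<m,\ i'\ne i}\frac{mh-i'}{i-i'},\qquad 0\le i<m .$$
They satisfy $P(h)=\sum_iw_iP(i/m)$ for every polynomial $P$ of degree less than $m$. Since $mh\le1$, we have $0\le w_0\le1$, and $|w_i|\le mh\binom{m-1}i$ for $i\ge1$. Therefore $\sum_{i\ge1}|w_i|\le\gamma$. Separating the positive and negative parts of the weights gives
$$P_d(h)+\sum_{i\ge1}w_i^-P_d(i/m)=\sum_{i\ge0}w_i^+P_d(i/m)\qquad\text{for } d\le m.\tag{9}$$

For each time $t$ and each layer, we run the following sources, all independent given the chain.

- If $\sigma_t=0$: one source with density $i/m$ and weight $w_i^+$ for each $0\le i<m$.
- If $\sigma_t=1$: one source with density $h$ and weight $1$, and one source with density $i/m$ and weight $w_i^-$ for each $1\le i<m$.

Let $\Xi$ be the set of marked sites. It is a factor of an iid sequence, and Item 5 is immediate. By (8) and (9), *the probability that the sources of time $t$ avoid a given set of at most $m$ sites does not depend on $\sigma_t$.*

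*Item 1.* By (8) with $d=1$, a layer leaves the site $0$ unmarked with probability $\exp(-x\sum_iw_i^+)$. Moreover $1\le\sum_iw_i^+\le2$.

*Item 2.* Only times $t\in[1-n,n-1]$ can produce marks in $[1,n]$. The chain equals $1$ at all these times with probability at least $\delta(1-1/(2n))^{2n-2}\ge\delta/e$. In state $1$ there is no source of density $0$, and the mean number of clusters per time in a layer is at most
$$\frac xL\Big(\frac1h+m\gamma\Big)\le\frac{2x}{Lh}.$$
Item 2 follows by requiring that no cluster be emitted at these times.

*Item 3.* Let $\mathcal H$ be generated by the whole chain, the numbers of clusters emitted by the sources at times $t<0$, and the marks placed in $]-\infty,0]$. Write $d_{l,t}=|A\,\cap\,]t,t+L_l]|$, and let $w_{0,l}$ be the weight $w_0$ of layer $l$. Given the chain, the sources at times $t\ge0$ avoid $A$ with a nonrandom probability $c_A$, because $|A|\le m$. Hence
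$$\mathbb P(\Xi\cap A=\emptyset|\mathcal H)=c_A\prod_l\prod_{t<0}\Big[\exp\Big(-(1-\sigma_t)\frac{w_{0,l}\,x\,d_{l,t}}{L_l}\Big)\prod(1-y)^{d_{l,t}}\Big].$$
The innermost product runs over the clusters emitted at time $t$ in layer $l$, and $y$ is the density of the cluster.

We compare this expression with the constant obtained by setting every $\sigma_t$ equal to $0$ and deleting the innermost products. All factors lie in $[0,1]$, so the errors add.

- The exponential factor changes by at most $\delta xd_{l,t}/L_l$ in mean.
- Since $1-(1-y)^d\le dy$, an active source of positive density and weight $w$ contributes at most $wxd_{l,t}/L_l$ in mean. The mean total weight of these sources is at most $\delta+\gamma_l$.

The $\mathbb L^1$ distance to the constant is thus at most
$$\sum_l\frac{x(2\delta+\gamma_l)}{L_l}\sum_{t<0}d_{l,t}\le|A|\,x\sum_l(2\delta+\gamma_l)\mathbf 1_{k<L_l}.$$
Conditioning on $\Xi\,\cap\,]-\infty,0]$ and recentring multiply this bound by at most $2$.

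*Item 4.* Marks in $]-\infty,0]$ come from times $t<0$, and marks in $[k,\infty[$ come from times $t\ge k-n$. If the chain is redrawn during $[1,k-n]$, the latter marks are determined by the iid variables attached to positive times. So $\mathbf 1_{\Xi\cap A=\emptyset}$ coincides with an indicator independent of $\Xi\,\cap\,]-\infty,0]$, outside an event of probability $(1-1/(2n))^{k-n}$. ∎

### 5.2 Proof of Proposition 9

*Item 1.* The sequence $X^\omega$ is a factor of an iid sequence, hence stationary and ergodic. If $r<\infty$, then (6) gives
$$\mathbb P(X_0^\omega<-t)\le2\sum_{j:\,s_j<t^{-r}}s_j\ll t^{-r}.$$
The case $r=\infty$ is clear.

*Item 2.* Let $k\ge1$. A product $\Pi$ in (1) is a linear combination, with coefficients in $[-1,1]$, of at most $2^m$ indicators of events $\bigcap_l\{X^\omega_{i_l}>t_l\}$.

Given $(U_i)_{i\ge1}$, such an event is either empty or of the form $\bigcap_j\{\Xi_j\cap A_j=\emptyset\}$, with $A_j\subset[k,\infty[$ and $|A_j|\le m$. By independence, its conditional probability given the pasts of all the $\Xi_j$ is a product over $j$. This product differs from its mean by at most $\sum_jd_{\Xi_j}(A_j)$ in $\mathbb L^1$. Integrating over $(U_i)_{i\ge1}$, we get
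$$\alpha_{m,X^\omega}(k)\le2^m\sum_j\sup\big\{d_{\Xi_j}(A):A\subset[k,\infty[,\ |A|\le m\big\}.$$
We apply Item 3 of Proposition 8 when $m_j\ge m$, and Item 4 to the finitely many other $j$.

If all the sets are plain, define $(X'_i)_{i\ge1}$ by (7), keeping only the intervals $]t,t+L_j]$ with $t\ge0$. This sequence is independent of $\mathcal F_0$. It agrees with $X^\omega$ on $[k,\infty[$ outside an event of probability at most $\sum_jx_j\mathbf 1_{k<L_j}$. The bound on $\beta(k)$ follows. None of these arguments changes if $U_i=0$.

*Item 3.* We use the identity of [5, Lemma 19]: if $F$ and $G$ are distribution functions that are integrable at $-\infty$, then
$$u\big(\theta(G)-\theta(F)\big)=\int_{\mathbb R}\big(F(t)\wedge u-G(t)\wedge u\big)\,dt.\tag{10}$$
Let $\omega$ and $\omega'$ differ only at $j$, with $\omega_j=0$ and $\omega_j'=1$. Then $F_{\omega'}\ge F_\omega$ and $F_{\omega'}(0)\le u/2$. The event that $0$ belongs to $\Xi_j$ and to no other set has probability at least $s_j/4$. By (10),
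$$u(\theta_\omega-\theta_{\omega'})\ge\int_{-\infty}^0(F_{\omega'}-F_\omega)\,dt=\mathbb E\big((X_0^{\omega'})_--(X_0^\omega)_-\big)\ge\frac{s_j}4\Big(s_j^{-1/r}-\frac12\Big)\ge\frac{s_j^{1-1/r}}8 .\tag{11}$$

By the second Borel–Cantelli lemma, the set $\mathcal J=\{j:\Xi_j\cap[1,n_j]=\emptyset\}$ is almost surely infinite. Fix a realisation of the sets and of $(U_i)$ for which it is, and put
$$B_j=\big\{\omega:|T_{n_j}(X_1^\omega,\dots,X_{n_j}^\omega)-\theta_\omega|\ge s_j^{1-1/r}/16\big\}.$$
For $j\in\mathcal J$, the first $n_j$ observations do not depend on $\omega_j$. By (11), $B_j$ then contains at least one of any two points that differ only at $j$.

Thus, for every cylinder set $C$, we have $\mu(B_j|C)\ge1/2$ for all large $j\in\mathcal J$. It follows that $\mu(\limsup_jB_j\,|\,C)\ge1/2$. Lévy's zero–one law gives $\mu(\limsup_jB_j)=1$, and Fubini's theorem completes the proof. ∎

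### 5.3 Proofs of the lower bounds

We shall repeatedly use the fact that $\sum_jL_j^{-a}\mathbf 1_{k<L_j}\ll k^{-a}$ when $\liminf L_{j+1}/L_j>1$.

When $I_b(\psi)=\infty$, set
$$\lambda_j=\sum_{i=1}^j\psi(2^i)^{-1/b},\qquad\varepsilon_j=\psi(2^j)^{-1/b}/\lambda_j .$$
Then $\lambda_j\to\infty$, $\varepsilon_j\to0$, and
$$\sum_j\varepsilon_j=\infty,\qquad\varepsilon_{j+1}/\varepsilon_j\to1,\qquad\varepsilon_j^{-b}=\psi(2^j)\lambda_j^b .\tag{12}$$
The divergence of the series is the Abel–Dini theorem.

**Theorem 2.** Use (12) with $b=b_1$, and take
$$m_j=K_j=h_j=1,\quad n_j=2^j,\quad\delta_j=\varepsilon_j,\quad x_j=(n_j^a\delta_j)^{-1/(1+a)},\quad L_j=\lceil n_jx_j\rceil .$$
Then
$$x_{j+1}/x_j\to2^{-a/(1+a)},\qquad L_{j+1}/L_j\to2^{1/(1+a)}.\tag{13}$$
So (6) holds, and $L_j\le n_j$ for large $j$. Since $\gamma_j=0$ and $x_j\delta_j=(n_jx_j)^{-a}\ll L_j^{-a}$, every $X^\omega$ belongs to $\mathcal C_1$.

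Next, $\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)\ge e^{-5}\varepsilon_j$, so Item 3 of Proposition 9 applies. Finally,
$$s_j^{1-1/r}=n_j^{-\kappa}\varepsilon_j^{-b_1}=n_j^{-\kappa}\psi(n_j)\lambda_j^{b_1},$$
which gives (5).

**Theorem 5.** Use (12) with $b=b_2$. Take $K_j=1$, $n_j=2^j$, $\delta_j=\varepsilon_j$, and
$$h_j=\frac{\delta_j}{\log\lambda_j},\qquad x_j=\big((n_j/h_j)^a\delta_j\big)^{-1/(1+a)},\qquad L_j=\lceil n_jx_j/h_j\rceil .$$
Let $m_j$ be the largest $m$ such that $m(2^{m-1}-1)\le\log\lambda_j$. Then $m_j\to\infty$, $\gamma_j\le\delta_j$, and (13) holds. Moreover
$$x_j(\delta_j+\gamma_j)\le2x_j\delta_j=2(n_jx_j/h_j)^{-a}\ll L_j^{-a},$$
so every $X^\omega$ belongs to $\mathcal C_m$ for all finite $m$. Again $\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)\ge e^{-5}\varepsilon_j$. Since $b_2=\kappa/a-\kappa>0$, (5) follows from
$$s_j^{1-1/r}=n_j^{-\kappa}h_j^\kappa\delta_j^{-\kappa/a}=n_j^{-\kappa}\psi(n_j)\,\lambda_j^{b_2}(\log\lambda_j)^{-\kappa}.$$

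**Theorem 6, when $m=\infty$ or $a>1$.** Take plain sets with
$$n_j=2^j,\qquad x_j=\Big(\frac{\log j}{4n_j}\Big)^{a/(1+a)},\qquad L_j=\lceil x_j^{-1/a}\rceil .$$
Then (13) holds and $\beta(k)\ll k^{-a}$. Since $4n_jx_j/L_j\le\log j$, we have $\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)\ge1/(ej)$. Moreover $s_j^{1-1/r}$ is of order $\epsilon_{n_j}$, and Proposition 9 gives the result.

**Theorem 6, when $a=1$ and $m<\infty$.** Here several layers share one regime. Put $c=1/(m2^m)$ and
$$m_j=m,\quad K_j=\lfloor\tfrac12\log j\rfloor,\quad v_j=\sum_{1\le i<j}K_i,\quad n_j=4^{v_j},\quad x_j=\tfrac c4\,2^{-v_j},\quad\delta_j=2^{-K_j}.$$
For $1\le l\le K_j$, let $L_{j,l}=2^{v_j+l}$ and $h_{j,l}=c2^{-l}$. These parameters are admissible for large $j$, and $s_{j+1}/s_j\to0$.

The $L_{j,l}$ are distinct powers of $2$, and $x_j(\delta_j+\gamma_{j,l})\le2/L_{j,l}$. Hence $\alpha_{m,X^\omega}(k)\ll1/k$. Furthermore,
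$$\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)\ge2^{-K_j}e^{-1-K_j}\ge1/(ej).$$
Since $1-1/r=2\kappa$ and $\log\log n_j\sim2K_j$, the quantity $s_j^{1-1/r}$ is of order $(K_j^2/n_j)^\kappa$, and hence of order $\epsilon_{n_j}$. We conclude by Proposition 9.

**Proposition 3.** Use (12) with $b=b_0$. Take plain sets with $n_j=2^j$, $x_j=(\varepsilon_j/n_j)^{a/(1+a)}$ and $L_j=\lceil x_j^{-1/a}\rceil$. Define $X$ by (7) with $\omega_j=1$ for all $j$ and $U_i=0$.

Then $\beta(k)\ll k^{-a}$, $X_0\le0$, $\mathbb P(X_0<0)\le u/2$ and $\mathbb E|X_0|\le1/2$. By the ergodic theorem, the proportion of nonzero observations is almost surely less than $u$ for large $n$. For such $n$,
$$un(\hat\theta_n-\theta)=\sum_{i=1}^n(X_i-\mathbb EX_0).$$

The number of intervals $]t,t+L_j]$ of $\Xi_j$ with $t\in[n_j,2n_j[$ is Poisson with mean $n_jx_j/L_j\sim\varepsilon_j$. By independence, such an interval almost surely exists for infinitely many $j$. Across it, the sum above decreases by at least
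$$\tfrac12L_jx_j^{-1/r}\ge\tfrac12(n_j/\varepsilon_j)^{1-\kappa}=\tfrac12n_j^{1-\kappa}\psi(n_j)\lambda_j^{b_0}.$$
Both $t$ and $t+L_j$ lie in $[n_j,3n_j]$, so (5) follows. ∎

### 5.4 Proof of Theorem 4

Item 1 implies (2) for every sequence in the class, so $\hat\theta_n$ satisfies Item 2.

Assume that Item 1 fails, and put $e_j=c_{2^j}-c_{2^{j+1}}$. Since $c_{2^j}=\sum_{i\ge j}e_i$ and $p>1$,
$$\infty=\sum_j2^{j(p-1)}c_{2^j}\ll\sum_j2^{j(p-1)}e_j .$$
We apply Proposition 9 with $r=\infty$, $m_j=K_j=h_j=1$, and
$$L_j=2^j,\qquad n_j=\lfloor2^{jp}\rfloor,\qquad x_j=2^{-j(p-1)},\qquad\delta_j=\min(1,e_j/x_j).$$
Then $\alpha_{1,X^\omega}(k)\ll\sum_{j:\,2^j>k}e_j\le c_k$. Also $\mathbb P(\Xi_j\cap[1,n_j]=\emptyset)\ge e^{-5}\delta_j$ and $\sum_j\delta_j=\infty$. As $x_j\sim n_j^{1/p-1}$, every estimator satisfies
$$\limsup_nn^{1-1/p}|T_n-\theta_\omega|\ge1/16\quad\text{a.s.}$$
for some $\omega$. Thus Item 2 fails. ∎

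### 5.5 Proofs of the upper bounds in Theorem 2 and Proposition 3

Fix $t_0\ge0$ such that $F(t_0-1)\ge(1+u)/2$. For a distribution function $G$, put $\|G-F\|=\int_{-\infty}^{t_0}|G-F|\,dt$. If $G(t_0)<u$, then $F-G>(1-u)/2$ on $[t_0-1,t_0]$. Hence (10) gives
$$|\theta(G)-\theta(F)|\le\|G-F\|/u\qquad\text{whenever }\|G-F\|\le(1-u)/2.\tag{14}$$

*Truncation at $M$* means that each $X_i$ is replaced by $\max(X_i,-M)$. This turns $F_n$ into $F_n^M=F_n\mathbf 1_{[-M,\infty[}$. If $r<\infty$, $0<x\le1$ and $M=x^{-1/r}$, then (4) gives
$$\|F_n^M-F\|\le\int_{-M}^{t_0}|F_n-F|\,dt+CMx .\tag{15}$$
If $r=\infty$, the estimators do not truncate, and in the analysis $M$ denotes the constant $1+\|X_-\|_\infty$. Then (15) still holds. In both cases $Mx\ll x^{1-1/r}$.

**Theorem 2.** Let $\delta_j=\psi(2^j)^{-1/b_1}$, which is summable. Put $x_j=(2^{ja}\delta_j)^{-1/(1+a)}$, and let $M_j$ be associated with $x_j$ as above. For $2^{j-1}<n\le2^j$, take $T_n=\theta(F_n^{M_j})$.

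Since $2^{-ja}x_j^{-1-a}=\delta_j$, Lemma 13 of the Appendix and the Borel–Cantelli lemma show that, almost surely,
$$\max_{2^{j-1}<n\le2^j}\int_{-M_j}^{t_0}|F_n-F|\,dt=O(M_jx_j).\tag{16}$$
We conclude by (14) and (15), because $x_j^{1-1/r}=2^{-j\kappa}\psi(2^j)$.

**Proposition 3.** The case $r=\infty$ has just been treated. For $r<\infty$, take
$$\delta_j=\psi(2^j)^{-1/b_0},\qquad x_j=(2^{ja}\delta_j)^{-1/(1+a)},\qquad M_j=(x_j\delta_j)^{-1/r}.$$
Then $x_j\ge M_j^{-r}$, so Lemma 13 again gives (16). For $2^{j-1}<n\le2^j$ we have $|F_n-F|\le2F_{2^j}+F$, and
$$\mathbb E\int_{-\infty}^{-M_j}(2F_{2^j}+F)\,dt\ll M_j^{1-r}=M_jx_j\delta_j .$$
By Markov's inequality and the Borel–Cantelli lemma, this integral is also $O(M_jx_j)$ almost surely. The result follows from (14), since
$$M_jx_j=2^{-j\kappa}\delta_j^{-b_1-1/r}=2^{-j\kappa}\psi(2^j).\qquad∎$$

### 5.6 Proofs of the upper bounds in Theorems 5 and 6

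*The estimator.* For $\delta\in]0,1]$, let
$$V(\delta)=\delta^{1-1/a}\ \text{ if } a<1,\qquad V(\delta)=\log(e/\delta)\ \text{ if } a=1,\qquad V(\delta)=1\ \text{ if } a>1 .$$
On $\mathcal C_2$, we take $\delta_j=\psi(2^j)^{-1/b_2}$ if $a<1$, and $\delta_j=j^{-2}$ if $a\ge1$. These sequences are summable. On $\mathcal C_\infty$, we take $\delta_j=1$. In all cases $\log(1/\delta_j)=o(j)$.

For $2^j\le n<2^{j+1}$, set
$$J=2\lceil2\log j\rceil+1,\qquad N=\lfloor2^j/(2J)\rfloor,\qquad x=\big(V(\delta_j)/N\big)^{a/(1+a)},$$
and associate $M$ with $x$ as in (15). Let $T_n$ be the median of the $J$ empirical estimators, truncated at $M$, computed on the blocks $](2i-1)N,2iN]$, $1\le i\le J$.

We shall prove that $T_n-\theta=O(Mx)$ almost surely. This gives all the announced rates, because
$$Mx\ll\big(V(\delta_j)\,2^{-j}\log j\big)^\kappa .$$

*One block.* Let $\Delta=\int_{-M}^{t_0}|F_N-F|\,dt$. We claim that
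$$\mathbb E(\Delta|\mathcal F_{-N})\le C_1Mx+Y,\qquad\text{with }\ \sum_j\frac{\mathbb E(Y)}{Mx}<\infty,\tag{17}$$
where $Y\ge0$ is $\mathcal F_{-N}$-measurable and depends on $j$.

We apply Lemma 14 of the Appendix with $L=\lceil(x\delta_j)^{-1/a}\rceil$. We have $x=N^{-a/(1+a)+o(1)}$ and $L=N^{1/(1+a)+o(1)}$, so $L\le N$ for large $j$. With the notation of (21), $F(t)\ll x\tau(t)^{-r}$ when $r<\infty$. The function $v$ of Lemma 14 therefore satisfies the following bounds.

- If $a<1$, then $v\ll L^{1-a}\ll x^{1-1/a}V(\delta_j)$.
- If $a=1$, then $v\ll\log(e+LF)\ll V(\delta_j)\,\tau^{-1}$.
- If $a>1$, then $v\ll F^{1-1/a}\ll x^{1-1/a}\tau^{-r(1-1/a)}$.

When $a\ge1$, condition (3) means that $r<\infty$ and $r(1-1/a)<2$. Hence (21) gives, in each case,
$$\int_{-M}^{t_0}\sqrt{v(t)}\,dt\ll M\sqrt{x^{1-1/a}V(\delta_j)}=Mx\sqrt N .$$
The variable $Y$ of Lemma 14 satisfies
$$\frac{\mathbb E(Y)}{Mx}\ll\delta_j+\frac{\sqrt{LN^{-1-a}}}x=\delta_j+N^{-a^2/(2+2a)+o(1)}.$$
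This proves (17) on $\mathcal C_2$.

On $\mathcal C_\infty$, where $\delta_j=1$, the same bounds give $\mathbb E(\Delta)\ll Mx$. We then take $Y=|\mathbb E(\Delta|\mathcal F_{-N})-\mathbb E(\Delta)|$. Since $0\le\Delta\le M+t_0$, we have $\mathbb E(Y)\ll M\alpha_\infty(N)$. As $N^{-a}/x=N^{-a^2/(1+a)+o(1)}$, (17) holds again.

*The median.* Let $\Delta_i$ and $Y_i$ be the shifts of $\Delta$ and $Y$ to block $i$, and let
$$E_i=\{\Delta_i>2^8(C_1+1)Mx,\ Y_i\le Mx\}.$$
Then $E_i\in\mathcal F_{2iN}$, and $\mathbb P(E_i|\mathcal F_{2(i-1)N})\le2^{-8}$ by (17). So the probability that at least $J/4$ of the $E_i$ occur is at most $2^J2^{-2J}\le j^{-2}$. By Markov's inequality, the probability that $Y_i>Mx$ for at least $J/4$ indices is at most $4\mathbb E(Y)/(Mx)$.

Both bounds are summable in $j$. Thus, almost surely for large $j$, more than half of the blocks satisfy $\Delta_i\le2^8(C_1+1)Mx$. By (14) and (15), $T_n-\theta=O(Mx)$. ∎

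### 5.7 Proof of Theorem 1

For $b\ge0$, $b'>0$ and $\psi(n)=\max(1,\log n)^b$, the series $I_{b'}(\psi)$ converges if and only if $b>b'$. The result follows from Theorems 2, 5 and 6 and Proposition 3. Indeed, a power of $\log\log n$ is absorbed by any positive power of $\log n$, and failure at a threshold implies failure below it. ∎

## 6 Appendix

Write $S_k(t)=k(F_k(t)-F(t))$ and $S_n^*(t)=\max_{k\le n}|S_k(t)|$.

The first lemma involves only $\alpha_{1,X}$. Its proof starts from the classical telescoping expansion of a convex function of the partial sums (see [11, Chapter 2] and [3]). It then uses the special form of centred indicators to absorb the main term.

**Lemma 12** *Assume that $\alpha_{1,X}(k)=O(k^{-a})$. Let either $\nu>1$ and $\nu\ge a$, or $\nu=1>a$. Then, uniformly in $n\ge1$, $y>0$ and $t\in\mathbb R$,*
$$\mathbb P\big(S_n^*(t)\ge ny\big)\ll n^{-a}y^{-1-a}\Big(1+\frac{F(t)}y\Big)^{\nu-1}.$$

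**Proof.** The bound is trivial if $ny<4$. Otherwise let $q=\lfloor ny/4\rfloor$. Put $\pi=F(t)$, $Z_i=\mathbf 1_{X_i\le t}-\pi$ and $W_i=S_i(t)/q$, with $W_i=0$ for $i\le0$.

Let $\Phi$ be the even convex function with $\Phi(0)=\Phi'(0)=0$ and second derivative $\varphi(z)=|z|^{2\nu}\mathbf 1_{|z|\le1}$. Let $g(z)=z^2\varphi(z)$. Then $|\Phi'|\le1$, and
$$g(z)+\Big|\int_0^zg\Big|+(|z|-1)_+\ll\Phi(z).\tag{18}$$
Set $B=\max_{k\le n}\mathbb E\Phi(W_k)$. We first show that
$$B\ll nq^{-1-a}(1+n\pi/q)^{\nu-1}.\tag{19}$$

For a function $f$, write $[f]_i=\int_0^1f(W_{i-1}+sZ_i/q)\,ds$. Taylor's formula gives
$$\Phi(W_i)-\Phi(W_{i-1})\le\Phi'(W_{i-1})\frac{Z_i}q+[\varphi]_i\frac{Z_i^2}{q^2},$$
$$\Phi'(W_{i-1})=\Phi'(W_{i-q})+\frac1q\sum_{l=\max(1,i-q+1)}^{i-1}[\varphi]_lZ_l .$$
Let $R_l=\sum_{i=0}^{q-1}|\mathbb E(Z_{l+i}|\mathcal F_l)|$. Summing over $i$ and taking expectations, we obtain
$$B\le\frac nq\alpha_{1,X}(q)+\frac1{q^2}\sum_{l=1}^n\mathbb E\big([\varphi]_l|Z_l|R_l\big).\tag{20}$$
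If $\nu=1>a$, then (19) follows from $\varphi\le1$ and $\mathbb E(R_0)\ll q^{1-a}$.

Assume now that $\nu>1$ and $\nu\ge a$. Let $\rho>0$ and $R\ge0$. Distinguishing whether $R\le\rho z^2$ or not, we see that
$$\varphi(z)R\le\rho\,g(z)+R\min\big(1,(R/\rho)^\nu\big).$$
Since $|Z_l|\le Z_l+2\pi$,
$$\sum_{l=1}^n[g]_l|Z_l|\le q\int_0^{W_n}g+2\pi\sum_{l=1}^n[g]_l .$$
By (18) and the convexity of $\Phi$, the right-hand side has mean at most $C_0(q+n\pi)B$, where $C_0$ depends only on $\nu$. We choose $\rho=q^2/(2C_0(q+n\pi))$. Then (20) yields
$$\frac B2\le\frac nq\alpha_{1,X}(q)+\frac n{q^2}\,\mathbb E\Big(R_0\min\big(1,(R_0/\rho)^\nu\big)\Big).$$

For an integer $d\ge1$, the first $d$ terms of $R_0$ sum to at most $d$. Hence
$$\mathbb P(R_0>2d)\le\frac1d\sum_{d\le i<q}\alpha_{1,X}(i)\ll\frac{q^{\nu-a}}d\sum_{i\ge d}i^{-\nu}\ll q^{\nu-a}d^{-\nu}.$$
It follows that $\mathbb P(R_0>z)\ll q^{\nu-a}z^{-\nu}$ for all $z>0$. Integrating this tail bound shows that the expectation in the bound on $B/2$ is $\ll q^{\nu-a}\rho^{1-\nu}$. This proves (19).

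To pass to the maximum, let
$$D=\sum_{i=1}^n|\mathbb E(Z_i|\mathcal F_{i-q})|,\qquad N_k=\mathbb E\Big(\sum_{i=1}^n\big(Z_i-\mathbb E(Z_i|\mathcal F_{i-q})\big)\,\Big|\,\mathcal F_k\Big).$$
In $N_k$, the terms with $i\ge k+q$ vanish, and those with $k<i<k+q$ are bounded by $1$. Thus $|N_k-S_k(t)|\le q+D$ and $|N_n|\le|S_n(t)|+D$. Doob's inequality for the submartingale $(|N_k|-q)_+$ gives
$$\mathbb P(S_n^*(t)\ge4q)\le\mathbb P(D\ge q)+\mathbb P\big(\max_{k\le n}|N_k|\ge2q\big)\le\frac{2\mathbb E(D)}q+\mathbb E(|W_n|-1)_+ .$$
Since $\mathbb E(D)\le n\alpha_{1,X}(q)$, the lemma follows from (18) and (19). ∎

In the next two lemmas, $t_0\ge0$ is fixed and $M\ge1$. We shall use the following elementary bound:
$$\text{with }\ \tau(t)=\frac{\max(1,-t)}M,\qquad\int_{-M}^{t_0}\tau(t)^\zeta\,dt\ll M\quad\text{for each fixed }\zeta>-1.\tag{21}$$

**Lemma 13** *Assume (3), and consider a sequence in $\mathcal C_1$. There is a constant $C$ such that, for all $n\ge1$, $M\ge1$ and $x>0$, with $x\ge M^{-r}$ if $r<\infty$,*
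$$\mathbb P\Big(\int_{-M}^{t_0}S_n^*(t)\,dt>CnMx\Big)\le Cn^{-a}x^{-1-a}.$$

**Proof.** Let $\eta\in]0,1[$ and $y(t)=x\tau(t)^{\eta-1}$. By (21), $\int_{-M}^{t_0}y(t)\,dt\ll Mx$. Integrating the bound of Lemma 12 gives
$$\mathbb E\big(S_n^*(t)/n-y(t)\big)_+\ll n^{-a}y(t)^{-a}\big(1+F(t)/y(t)\big)^{\nu-1}.$$

We check that, for suitable $\nu$ and $\eta$, the right-hand side is $\ll(nx)^{-a}\tau(t)^\zeta$ with $\zeta>-1$. If $a<1$, take $\nu=1$ and $\zeta=a(1-\eta)$. If $a\ge1$, then $r<\infty$ and $F(t)\ll x\tau(t)^{-r}$, so we may take
$$\zeta=a(1-\eta)-(r-1+\eta)(\nu-1).$$
Condition (3) reads $(r-1)(a-1)<a+1$. Hence $\zeta>-1$ when $\nu>a$ is close to $a$ and $\eta$ is small.

By (21), the integral of $(S_n^*(t)/n-y(t))_+$ over $[-M,t_0]$ has mean $\ll M(nx)^{-a}$. Markov's inequality at level $Mx$ completes the proof. ∎

The last lemma uses the martingale blocking from the proof of Proposition 1.11 in [4], applied conditionally on the remote past.

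**Lemma 14** *Let $1\le L\le N$ be integers, and put*
$$\Delta=\int_{-M}^{t_0}|F_N-F|\,dt,\qquad v(t)=\sum_{k=0}^{L-1}\min\big(F(t),\alpha_{1,X}(k)\big).$$
*There is an $\mathcal F_{-N}$-measurable variable $Y\ge0$ such that*
$$\mathbb E(\Delta|\mathcal F_{-N})\le\frac2{\sqrt N}\int_{-M}^{t_0}\sqrt{v(t)}\,dt+Y,\qquad\mathbb E(Y)\le(M+t_0)\Big(\alpha_{1,X}(L)+\sqrt{\frac{2L\,\alpha_{2,X}(N)}N}\Big).$$

**Proof.** Fix $t$, and let $A_l$ be the sum of $\mathbf 1_{X_i\le t}-F(t)$ over $i\in\,](l-1)L,lL]\cap[1,N]$. Put
$$D(t)=\sum_l\mathbb E(A_l|\mathcal F_{(l-2)L}),\qquad H(t)=\sum_l\big|\mathbb E(A_l^2|\mathcal F_{-N})-\mathbb E(A_l^2)\big| .$$
By (1), $\mathbb E|D(t)|\le N\alpha_{1,X}(L)$ and $\mathbb E(H(t))\le NL\,\alpha_{2,X}(N)$. The covariance of the indicators at lag $k$ is at most $\min(F(t),\alpha_{1,X}(k))$ in absolute value, so $\sum_l\mathbb E(A_l^2)\le2Nv(t)$.

Among indices of the same parity, the variables $A_l-\mathbb E(A_l|\mathcal F_{(l-2)L})$ are martingale differences. Since $\mathcal F_{-N}\subset\mathcal F_{-L}$,
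$$\mathbb E\big((S_N(t)-D(t))^2\,\big|\,\mathcal F_{-N}\big)\le2\sum_l\mathbb E(A_l^2|\mathcal F_{-N})\le4Nv(t)+2H(t).$$
By the conditional Cauchy–Schwarz inequality and Fubini's theorem, the conclusion holds with
$$Y=\frac1N\int_{-M}^{t_0}\Big(\mathbb E\big(|D(t)|\,\big|\,\mathcal F_{-N}\big)+\sqrt{2H(t)}\Big)\,dt .\qquad∎$$
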